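# Dividends until Ruin with a Drawdown Penalty: Barrier Strategies and Monotone Free Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximise dividends until ruin while an arbitrary increasing function of the drawdown is charged as a running penalty. First we allow unrestricted dividends. The surplus is any Lévy process, with finite mean and not piecewise constant, for which barrier strategies or immediate liquidation are optimal under constant penalties. We show that they are then optimal under every increasing drawdown penalty, provided the past maximum does not exceed the barrier. The penalty acts like a constant one and never raises the barrier, so it never postpones ruin. Then we bound the dividend rate. For Brownian motion with compound Poisson claims and penalties of polynomial growth, we solve the two-dimensional problem by means of one ordinary differential equation. If the time in critical drawdown is penalised, the optimal strategy is given by at most three monotone curves. This last result holds in the diffusion model, and for log-convex claim tails if the penalty never exceeds the maximal dividend reward.

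Classification: Primary 91G05; Secondary 93E20, 60G51, 60G40

## 1 Introduction

### 1.1 Problem Formulation

An insurer who only maximises dividends is typically ruined with probability one. It is natural to hope that a charge on the *drawdown*, the distance of the surplus from its running maximum, leads to a safer policy. To see whether it does, one needs a model in which the company can be ruined. The capital and its running maximum then both matter, and the control problem is two-dimensional and in general not concave.

The dividend problem goes back to De Finetti [9]. Bounded rates are treated in [1, 13], and a constant reward for survival in [19]. The time in critical drawdown was minimised by reinsurance in [7]. Dudziak and Schmidli [10] combined this criterion with dividends at a bounded rate, in a diffusion model without ruin. Their optimal strategy pays at the maximal rate in deep drawdowns. As possible remedies they proposed to stop at ruin, or to let the penalty depend on the size of the drawdown. We take up both proposals together. In related work the drawdown ends the business instead of being charged [2, 21], or a diffusion is controlled jointly with a running extremum [11]. Three free boundary points occur in the one-dimensional problem of [6], where the distress level is fixed.

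Let $L$ be a Lévy process with respect to a right-continuous filtration. We assume that $L(0)=0$, that $\mathbb E|L(1)|<\infty$, and that the paths are not piecewise constant. We write $\bar L(t)=\sup_{s\le t}L(s)$. The words increasing and decreasing are used in the weak sense.

A *strategy* $\pi=(D,T)$ consists of an adapted, increasing, càdlàg dividend process $D$ with $D(0-)=0$, and a stopping time $T$ at which the business ends. For initial capital $x\ge0$ and past maximum $m\ge0$ let
$$X(t)=x+L(t)-D(t),\qquad M(t)=m\vee\sup_{0\le s\le t}X(s),\qquad \Delta(t)=M(t)-X(t).$$
We require $X(t)\ge0$ for $t<T$, and also for $t=T$ if $D$ jumps at $T$. A company without a past has $m=0$; for it, a payment at time zero does not count as a drawdown. Given $\beta,r>0$ and an increasing *penalty* $\varphi:[0,\infty)\to\mathbb R$, we maximise
$$V^\pi(x,m)=\mathbb E\Big[\beta\int_{[0,T]}e^{-rt}\,dD(t)-\int_0^Te^{-rt}\varphi(\Delta(t))\,dt\Big].\tag{1.1}$$
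A fine $K$ at time $T$ is included: up to an additive constant, it replaces $\varphi$ by $\varphi-rK$. The penalty of [10] is $\mathbb 1_{\{z>d\}}$.

For a constant penalty $\varphi\equiv\kappa$ we write $F^\pi_\kappa(x)$ for (1.1), and $F_\kappa=\sup_\pi F_\kappa^\pi$. This is De Finetti's problem with terminal value $\kappa/r$. The *barrier strategy* $\pi_b$, $b\ge0$, pays $D^b=(x+\bar L-b)^+$ until the ruin time $\tau_b=\inf\{t:X(t)<0\}$. Immediate liquidation, $D(0)=x$ and $T=0$, is denoted by $\pi_{-1}$, with $\tau_{-1}=0$.

**Definition 1.1.** $L$ has the *barrier property* if for every $\kappa\in\mathbb R$ there is $b\in\{-1\}\cup[0,\infty)$ with $F_\kappa^{\pi_b}(x)=F_\kappa(x)$ for all $x\ge0$.

For processes with positive mean and non-monotone paths, this is known to hold for

- Brownian motion with drift [18];
- spectrally negative processes whose Lévy measure has a log-convex tail [14];
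- all spectrally positive processes ([23], building on [4]).

It fails for certain Gamma distributed claims [3].

Our first main result, Theorem 2.4, says that the barrier property carries over from constant penalties to *all* increasing penalties, if the past maximum does not exceed the barrier. This covers $m=0$ with any initial capital. The barrier is at most the one without the drawdown charge.

In Sections 3 and 4 we bound the dividend rate as in [10] and treat all initial states, for Brownian motion with compound Poisson claims and penalties of polynomial growth. Theorem 3.3 gives the value function and an optimal strategy. Theorems 4.3 and 4.4 determine the form of this strategy, the latter for the penalty of [10]. They hold without claims, and for log-convex claim tails if $\varphi$ does not exceed the maximal dividend reward.

Some of our tools are borrowed. Calibrating a stopping problem by a constant charge is the idea behind the Gittins index [22]. Proposition 1.3 is a lattice argument in the style of [20]. Differential equations in the running maximum are familiar from optimal stopping [15]. Log-convex kernels have long been used to control signs in renewal equations [8, 14].

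### 1.2 First Results

Let $\tau_\infty=\inf\{t:x+L(t)<0\}$. With $z=(m-x)^+$, the drawdown without dividends is the Markov process
$$Y(t)=z\vee\bar L(t)-L(t).$$
We put $\rho_\ell=\inf\{t\ge0:Y(t)>\ell\}$.

**Lemma 1.2.** *Every strategy has $T\le\tau_\infty$ and $\Delta\ge Y$. If $m\le b$, then $\pi_b$ has $\Delta=Y$ and $\tau_b=\tau_\infty\wedge\rho_b$.*

*Proof.* The first claims follow from $X\le x+L$ and $X(s)-X(t)\ge L(s)-L(t)$ for $s\le t$. Under $\pi_b$ we have $M=(m\vee(x+\bar L))\wedge b$, which gives $\Delta=Y$. Thus $X(t)<0$ if and only if $Y(t)>b$ or $Y(t)>m\vee(x+\bar L(t))$. The latter means $x+L(t)<0$. $\square$

We will also use that
$$\int_{[0,T]}e^{-rt}\,dD(t)=r\int_0^\infty e^{-rt}D(t\wedge T)\,dt,\qquad D(t\wedge T)\le x+\bar L(t).\tag{1.2}$$
In particular $F_\kappa$ is finite.

**Proposition 1.3.** *Let $m\le b$, and let $\pi_b$ be optimal for the constant penalty $\kappa$. For every strategy $\pi=(D,T)$ there is a strategy $\pi'$ with $T'=T\wedge\tau_b$, with $\Delta'\le\Delta$ on $[0,T']$, and with $F_\kappa^{\pi'}(x)\ge F^\pi_\kappa(x)$.*

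*Proof.* Let $\pi'$ pay $D\vee D^b$ up to $T'$. Let $\pi''$ pay $D\wedge D^b$ up to $T'$, and then copy the increments of the surviving strategy until $T''=T\vee\tau_b$. Both are admissible. Indeed, the surplus of $\pi''$ dominates that of the survivor, and dominates both surpluses up to $T'$. If $D\vee D^b$ jumps, then so does a process attaining this maximum.

The dividends and the lifetimes of $\pi'$ and $\pi''$ add up to those of $\pi$ and $\pi_b$. Hence $F_\kappa^{\pi'}+F_\kappa^{\pi''}=F_\kappa^\pi+F_\kappa^{\pi_b}$, while $F_\kappa^{\pi''}\le F_\kappa^{\pi_b}$. The drawdown of the minimum of two paths is at most the larger of their drawdowns. So $\Delta'\le\Delta\vee Y=\Delta$. $\square$

In this situation, no criterion that increases with the drawdown path and with the lifetime gives a reason to outlive De Finetti's strategy. This includes the maximal drawdown and the duration of drawdowns. We now determine an optimal strategy for (1.1).

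## 2 Unrestricted Dividends

In this section $L$ has the barrier property.

### 2.1 Two One-Dimensional Problems

For the moment let $\varphi$ be bounded. For $\kappa\in\mathbb R$ put
$$\xi_\kappa(t)=\int_0^te^{-rs}\big(\kappa-\varphi(Y(s))\big)\,ds .$$
By Lemma 1.2,
$$V^\pi(x,m)\le F^\pi_\kappa(x)+\mathbb E[\xi_\kappa(T)],\tag{2.1}$$
with equality for $\pi_{-1}$, and for $\pi_b$ if $m\le b$. The first term is a classical dividend problem, and the second is a stopping problem for $Y$. We look for a $\kappa$ at which one barrier solves both.

We begin with the first term. Suppose that strategies $\pi^\varepsilon$ are stopped at ruin and satisfy $D^{b+\varepsilon}\le D^\varepsilon\le D^b$. As $\varepsilon\downarrow0$, their ruin times tend to $\tau_b$ from above. By (1.2) and dominated convergence,
$$F_\kappa^{\pi^\varepsilon}(x)\to F_\kappa^{\pi_b}(x).\tag{2.2}$$
In particular, there is a smallest optimal barrier $b(\kappa)\in\{-1\}\cup[0,\infty)$. All values $F^\pi_\kappa$ are Lipschitz in $\kappa$ with constant $1/r$.

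**Lemma 2.1.** *The function $b(\cdot)$ is decreasing. Every $b\ge0$ with $b(\kappa+)\le b\le b(\kappa-)$ is an optimal barrier for $\kappa$.*

*Proof.* If $b<b'$, then $\tau_b\le\tau_{b'}$, so $F_\kappa^{\pi_b}-F_\kappa^{\pi_{b'}}$ is increasing in $\kappa$. If $b(\kappa)<b(\kappa')$ held for some $\kappa<\kappa'$, then $b(\kappa)$ would be optimal for $\kappa'$ as well. This contradicts the minimality of $b(\kappa')$.

By (2.2), the barrier $\hat b=b(\kappa-)$ is optimal for $\kappa$. So let $b<b+\varepsilon<\hat b$. For $\kappa'>\kappa$ the function $F_{\kappa'}(x)-\beta x$ is constant on $[b,\infty)$. By continuity the same is true for $\kappa$. Let $x\le b+\varepsilon$, and let $S$ be the exit time of $x+L$ from $[0,b+\varepsilon]$. The strategy $\pi_{\hat b}$ pays nothing before $S$. The strong Markov property gives
$$F_\kappa(x)=\mathbb E\Big[-\kappa\int_0^Se^{-rt}dt+e^{-rS}\big\{\beta(x+L(S)-b)+F_\kappa(b)\big\}\mathbb 1_{\{S<\tau_\infty\}}\Big].$$
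Iterating, we see that it is optimal to pay down to $b$ whenever the surplus passes above $b+\varepsilon$. These dividends lie between $D^{b+\varepsilon}$ and $D^b$. Now apply (2.2). $\square$

For the second term let $R_\kappa(z)=\sup_S\mathbb E_z[\xi_\kappa(S)]\ge0$, where $S$ runs over all stopping times and $Y(0)=z$. This function is decreasing in $z$, and increasing and Lipschitz in $\kappa$.

Since $L$ is not piecewise constant, it spends zero time at any given point [5, Proposition I.15]. This has two consequences.

- The map $z\mapsto\varphi(z\vee\bar L(t)-L(t))$ is continuous at $z$ unless $\varphi$ jumps at $z-L(t)$. Hence $R_\kappa$ is continuous.
- During an excursion from zero, $Y(t)=Y(t')-(L(t)-L(t'))$ for some rational $t'<t$. Hence $Y$ spends zero time at any given positive level.

Thus $\{R_\kappa=0\}=[a(\kappa),\infty)$ for some $a(\kappa)\in[0,\infty]$. The function $a(\cdot)$ is increasing, and it is left-continuous because $R_\kappa$ is continuous in $\kappa$. We have $a(\kappa)=0$ for $\kappa\le\varphi(0)$ and $a(\kappa)=\infty$ for $\kappa>\sup\varphi$.

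We use the following standard fact on the Snell envelope [16, Section 2]. The process $Z_\kappa(t)=\xi_\kappa(t)+e^{-rt}R_\kappa(Y(t))$ is a bounded supermartingale. From any stopping time on, it is a martingale until $Y$ next enters $\{R_\kappa=0\}$.

We say that a level $\ell\in[0,\infty)$ *fits* $\kappa$ if
$$a(\kappa)\le\ell\le a(\kappa+)\qquad\text{and}\qquad a(\kappa')>0\ \text{ for all }\kappa'>\kappa .$$

**Lemma 2.2.**

1. *If $\ell$ fits $\kappa$, then $R_\kappa(z)=\mathbb E_z[\xi_\kappa(\rho_\ell)]$ for all $z$.*
2. *If $\ell\in(0,\infty)$ and $\ell\le a(\kappa+)$, then $\mathbb E_z[\xi_\kappa(\rho_\ell)]\ge0$ for all $z$.*

*Proof.* Let $\kappa'>\kappa$ and $a=a(\kappa')>0$. We claim that $Z_{\kappa'}$ is a martingale up to $\rho_a$. This is clear if $a=\infty$. Otherwise, let $\eta_1$ be the first time at which $Y\ge a$, and let $\eta_{n+1}$ be the first such time from $\eta_n+\varepsilon$ on. Outside the intervals $[\eta_n,\eta_n+\varepsilon]$ the process is a martingale.

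Since $R_{\kappa'}(Y(\eta_n))=0\le R_{\kappa'}$, the increment of $Z_{\kappa'}$ from $\eta_n$ on is at least that of $\xi_{\kappa'}$. Moreover $Y(\eta_n)=a$ if $\eta_n<\rho_a$. Therefore
$$0\le R_{\kappa'}(z)-\mathbb E_z[Z_{\kappa'}(\rho_a)]\le\sup|\kappa'-\varphi|\;\mathbb E_z\int_0^\infty e^{-rt}\mathbb 1\big\{\operatorname{dist}(t,\{Y=a\})\le\varepsilon\big\}\,dt .$$
The time set $\{Y=a\}$ is a null set, and its closure adds only jump times. So the right side vanishes as $\varepsilon\downarrow0$, which proves the claim.

As $\rho_\ell\le\rho_a$, we obtain $R_{\kappa'}(z)=\mathbb E_z[Z_{\kappa'}(\rho_\ell)]$. Let $\kappa'\downarrow\kappa$ and use $Y(\rho_\ell)\ge\ell\ge a(\kappa)$. This proves the first part.

For the second part let $\kappa_\ell=\inf\{\kappa':a(\kappa')\ge\ell\}\in[\varphi(0),\kappa]$. By left-continuity, $\ell$ fits $\kappa_\ell$. Hence $\mathbb E_z[\xi_\kappa(\rho_\ell)]\ge\mathbb E_z[\xi_{\kappa_\ell}(\rho_\ell)]=R_{\kappa_\ell}(z)\ge0$. $\square$

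A company starting below the barrier may be ruined before its drawdown reaches $b$. The next lemma shows that this does not affect the stopping rule.

**Lemma 2.3.** *Let $b$ fit $\kappa$ and let $m\le b$. Then $\mathbb E[\xi_\kappa(T)]\le\mathbb E[\xi_\kappa(\tau_b)]$ for every stopping time $T\le\tau_\infty$.*

*Proof.* If $b=0$, then $\tau_b=\rho_0$ and Lemma 2.2 applies. Let $b>0$. Since $R_\kappa(Y(\rho_b))=0$, we have $\mathbb E[\xi_\kappa(T)]\le\mathbb E[\xi_\kappa(T\wedge\rho_b)]$. Also $T\wedge\rho_b=T\wedge\tau_b$.

Let $M\le b$ be the running maximum under $\pi_b$, and put $S_0=(T\vee\varepsilon)\wedge\tau_b$. On $\{S_0<\tau_b\}$ we have $M(S_0)>0$, because $L$ is not constant on $[0,\varepsilon]$. Define
$$S_{n+1}=\inf\{t\ge S_n:Y(t)>M(S_n)\}\quad\text{if }S_n<\tau_b,$$
and $S_{n+1}=\tau_b$ otherwise. Since $\tau_b=\inf\{t:Y(t)>M(t)\}$, we have $S_n\le\tau_b$ for all $n$. The strong Markov property and the second part of Lemma 2.2, with $\ell=M(S_n)$, give
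$$\mathbb E[\xi_\kappa(S_{n+1})]\ge\mathbb E[\xi_\kappa(S_n)].$$

Suppose that $S_{n+1}<\tau_b$. Then $M(S_{n+1})>M(S_n)$. Otherwise $M$ would keep its value for a while after $S_{n+1}$, since $Y(S_{n+1})>0$, and $S_{n+1}$ would be the ruin time. So $Y$ has infimum zero on $[S_n,S_{n+1}]$ and ends at or above $M(S_0)>0$. A càdlàg path does this only finitely often in bounded time. Hence $S_n\uparrow\tau_b$, and $\mathbb E[\xi_\kappa(S_0)]\le\mathbb E[\xi_\kappa(\tau_b)]$. Let $\varepsilon\downarrow0$. $\square$

### 2.2 The Optimal Strategy

We now drop the assumption that $\varphi$ is bounded. Let $b_0=b(\varphi(0))$ be the optimal barrier when the drawdown is not charged.

**Theorem 2.4.** *Let $L$ have the barrier property, and let $\varphi$ be any increasing function. There are a finite $\kappa^*\in[\varphi(0),\varphi(\infty)]$ and $b^*\in\{-1\}\cup[0,\infty)$ such that the following holds for all $x\ge0$ and $0\le m\le(b^*)^+$.*

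1. *The strategy $\pi_{b^*}$ maximises (1.1).*
2. *Every strategy that maximises (1.1) is also optimal for the constant penalty $\kappa^*$.*
3. *We have $b^*\le b_0$, and hence $\tau_{b^*}\le\tau_{b_0}$ on every path. Unless $L$ is increasing, $\tau_{b^*}<\infty$ almost surely.*

*Proof.* If $b_0=-1$, take $\kappa^*=\varphi(0)$ and $b^*=-1$. So let $b_0\ge0$. Replacing $\varphi$ by $\varphi(\cdot\wedge b_0)$ can only raise the value of a strategy. It does not change the value of $\pi_{-1}$, nor that of $\pi_b$ with $m\le b\le b_0$. We may therefore assume that $\varphi$ is bounded. Put
$$\kappa^*=\sup\{\kappa:a(\kappa)\le b(\kappa)^+\}\in[\varphi(0),\sup\varphi].$$
Since $a(\cdot)$ is increasing and left-continuous and $b(\cdot)$ is decreasing,
$$a(\kappa^*)\le b(\kappa^*-)^+,\qquad a(\kappa)>b(\kappa)^+\ \text{ for }\kappa>\kappa^*.\tag{2.3}$$

If $b(\kappa^*-)=-1$, take $b^*=-1$. Then $b(\kappa^*)=-1$ and $R_{\kappa^*}\equiv0$, so liquidation maximises both terms in (2.1).

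Otherwise take $b^*=a(\kappa^*)\vee b(\kappa^*+)\ge0$. By (2.3), $b^*$ fits $\kappa^*$ and lies in $[b(\kappa^*+),b(\kappa^*-)]$. Lemmas 2.1 and 2.3 give, for every strategy $\pi$,
$$V^\pi\le F^\pi_{\kappa^*}+\mathbb E[\xi_{\kappa^*}(T)]\le F_{\kappa^*}^{\pi_{b^*}}+\mathbb E[\xi_{\kappa^*}(\tau_{b^*})]=V^{\pi_{b^*}}.$$
In both cases this proves the first claim. Equality forces $F^\pi_{\kappa^*}=F_{\kappa^*}$, which is the second.

We have $b(\kappa^*+)\le b_0$. If $\kappa^*=\varphi(0)$, then $a(\kappa^*)=0$. If not, then $a(\kappa^*)\le b(\kappa^*-)^+\le b_0$. Thus $b^*\le b_0$. Finally, all $\rho_b$ are almost surely finite if $L$ is not increasing. $\square$

The interpretation is as follows. A barrier strategy pays only at the running maximum, so it already has the smallest possible drawdown. What remains of the penalty is a cost of staying in business, and the company responds by holding less capital.

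**Remark 2.5.** One may go on charging a bounded penalty at its highest rate after ruin. This is a fine at ruin, so the theorem applies. A fine can raise the barrier. By the third claim, the same fine without the drawdown charge raises it at least as much. $\blacksquare$

## 3 Dividends at a Bounded Rate

### 3.1 The Model and the HJB Equation

From now on $L(t)=pt+\sigma B(t)-\Sigma(t)$. Here $\sigma>0$, $B$ is a standard Brownian motion, and $\Sigma$ is an independent compound Poisson process with rate $\lambda\ge0$ and claim size distribution $G$ on $(0,\infty)$. The penalty is increasing and of at most polynomial growth. We set $\varphi(z)=\varphi(0)$ for $z<0$.

Dividends are paid at a progressively measurable rate $U(t)\in[0,u_0]$ until the ruin time $\tau$. The filtered probability space is part of the strategy. By Girsanov's theorem, every Borel feedback rule then defines a strategy. For $0\le x\le m$ and $m>0$, let $v^U(x,m)$ be the value (1.1). We put
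$$v=\sup_Uv^U,\qquad\psi(m)=v(m,m),$$
and $v=0$ for $x\le0$.

**Lemma 3.1.** *The function $v$ is bounded above and decreasing in $m$. There is a polynomial $Q$ with $|v^U(x,m)|\le Q(m)$ for all $U$. If $\varphi\le\beta u_0$, then $v$ is increasing in $x$.*

*Proof.* The ruin time does not depend on $m$, and $\Delta$ is increasing in $m$. Before ruin, $0\le\Delta\le m+\bar L$. This gives the first two statements. A company with more capital can copy one with less until the latter is ruined, and its drawdown is not larger. Afterwards it can earn at the rate $\beta u_0-\varphi\ge0$. $\square$

With $\alpha=\sigma^2/2$, the Hamilton–Jacobi–Bellman equation is
$$\alpha v_{xx}+pv_x+\lambda\!\int\! v(x-y,m)\,G(dy)-(\lambda+r)v+\sup_{u\in[0,u_0]}\{(\beta-v_x)u\}=\varphi(m-x),\tag{3.1}$$
with the boundary condition $v_m(m,m)=0$. Put
$$k=r+\lambda(1-G),\qquad H(w)=pw+u_0(\beta-w)^+,\qquad (k*w)(x)=\int_0^xk(x-s)w(s)\,ds.$$
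If $f$ is absolutely continuous and vanishes on $(-\infty,0]$, Fubini's theorem gives
$$(\lambda+r)f(x)-\lambda\int f(x-y)\,G(dy)=(k*f')(x).\tag{3.2}$$
For fixed $m$, equation (3.1) is thus a Volterra equation for $w=v_x$:
$$\alpha w'+H(w)-k*w=\varphi(m-x)\quad\text{for a.e. }x>0,\qquad w(0)=c.\tag{3.3}$$
Since $H$ is Lipschitz, there is a unique solution $w(x;c,m)$ on all of $[0,\infty)$. The integral $\int_0^x\varphi(m-s)\,ds$ is locally Lipschitz in $(x,m)$. By Gronwall's lemma, $w$ is locally Lipschitz in $(x,c,m)$, and globally Lipschitz in $c$ for bounded $x$.

For two solutions with difference $q$, we always write the difference of the $H$-terms as $aq$, with $a$ bounded and measurable.

**Lemma 3.2.** *Let $q$ be absolutely continuous on $[y,y']$ with $q(y)\ge0$, and let $a$ be bounded and measurable. Suppose that $\alpha q'+aq\ge\int_y^xk(x-s)q(s)\,ds$ a.e. Then $q(x)\ge q(y)\exp(-\int_y^xa/\alpha)$ on $[y,y']$.*

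*Proof.* With $A(x)=\exp(\int_y^xa/\alpha)$ we have
$$A(x)q(x)\ge q(y)+\frac1\alpha\int_y^xA(t)\int_y^tk(t-s)q(s)\,ds\,dt.$$
Hence $q^-(x)\le\text{const}\int_y^xq^-$, and so $q^-=0$. The claim follows from the same inequality. $\square$

### 3.2 Construction of the Value Function

By Lemma 3.2, the map $c\mapsto\int_0^mw(s;c,m)\,ds$ is an increasing bi-Lipschitz bijection of $\mathbb R$, locally uniformly in $m>0$. Let $c(m,\cdot)$ be its inverse, and put $N(m,y)=w(m;c(m,y),m)$. The boundary condition becomes an equation for the values on the diagonal:
$$h'(m)=N(m,h(m)),\qquad m>0.\tag{3.4}$$
The function $N$ is locally Lipschitz. It is globally Lipschitz in $y$, locally uniformly in $m$. So every solution of (3.4) exists on $(0,\infty)$ and has a locally Lipschitz derivative.

**Theorem 3.3 (Verification Theorem).** *The function $\psi$ is the only solution of (3.4) with at most polynomial growth at infinity. It is the locally uniform limit of the solutions $h_n$ with $h_n(n)=0$. With $w(x,m)=w(x;c(m,\psi(m)),m)$ we have*
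$$v(x,m)=\int_0^xw(s,m)\,ds,\qquad 0\le x\le m.\tag{3.5}$$
*The feedback strategy $U^*(t)=u_0\mathbb 1\{w(X(t),M(t))\le\beta\}$ is optimal.*

*Proof.* Let $h$ be any solution of (3.4). Put $\hat w(x,m)=w(x;c(m,h(m)),m)$ and $\hat v(x,m)=\int_0^{x^+}\hat w(s,m)\,ds$. Then $\hat v(m,m)=h(m)$ and $\hat w(m,m)=h'(m)$. Therefore
$$\hat v(x,m')-\hat v(x,m)=\int_m^{m'}\big(\hat w(s,s)-\hat w(s,m')\big)ds+\int_m^x\big(\hat w(s,m')-\hat w(s,m)\big)ds$$
for $x>0$. As $\hat w$ is locally Lipschitz, $|\hat v_m|\le\text{const}\,|x-m|$ holds a.e., locally.

Let $0<\delta<x\le m<n$. Let $T_n$ be the first time $X$ reaches $n$, and let $S$ be the first time $X$ leaves $(\delta,n)$. We mollify $\hat v$ in both variables at scale $\varepsilon$ and apply Itô's formula up to $S$.

The process $M$ is continuous and grows only when $X=M$, so the $dM$-integral is $O(\varepsilon)$. The linear part of (3.1) commutes with mollification on $\{x>\varepsilon\}$. By the occupation time formula, $\Delta$ spends zero time in the countable set of jumps of $\varphi$. Letting $\varepsilon\downarrow0$, we find
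$$\hat v(x,m)=\mathbb E\Big[e^{-rS}\hat v(X(S),M(S))+\int_0^Se^{-rt}\big(\beta U-\varphi(\Delta)+\Lambda\big)\,dt\Big],$$
where $\Lambda=u_0(\beta-\hat w)^+-U(\beta-\hat w)$. We have $\Lambda\ge0$, and $\Lambda=0$ for the feedback rule $u_0\mathbb 1\{\hat w\le\beta\}$.

Let $\delta\downarrow0$. Since $\sigma>0$, we have $S\uparrow\tau\wedge T_n$, and the terminal term becomes $e^{-rT_n}h(n)\mathbb 1_{\{T_n<\tau\}}$. Let $\Phi>0$ satisfy $\mathbb E[e^{\Phi L(1)}]=e^r$. Then $\mathbb E[e^{-rT_n}]\le e^{-\Phi(n-x)}$ for every strategy. By Lemma 3.1, the payoff after $T_n$ contributes at most $Q(n)e^{-\Phi(n-x)}$ in absolute value. Hence both $v(x,m)$ and the value of the feedback rule differ from $\hat v(x,m)$ by at most
$$\big(|h(n)|+Q(n)\big)e^{-\Phi(n-x)}.\tag{3.6}$$

Taking $h=h_n$ shows that $h_n\to\psi$ locally uniformly. So $\psi$ solves (3.4). For any solution of polynomial growth, (3.6) tends to zero as $n\to\infty$. This gives the remaining claims. $\square$

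## 4 Form of the Optimal Strategy

In this section we assume

**(A)** either $\lambda=0$, or $1-G$ is log-convex on $[0,\infty)$ and $\varphi\le\beta u_0$.

The last inequality says that a company paying at the maximal rate never prefers to be ruined. Under (A) the kernel $k$ is continuous and log-convex. We extend $v(\cdot,m)$ to $x>m$ by (3.5).

### 4.1 Two Lemmas

The first lemma says that a positive slope persists as long as no forcing term acts.

**Lemma 4.1.** *Let $g:\mathbb R\to\mathbb R$ be right-continuous, of locally bounded variation and zero near $-\infty$. If $\lambda>0$, let $g$ be increasing on $(-\infty,0]$. On $[0,\infty)$ let $g(x)=g(0)+\int_0^xq$, with $q$ right-continuous and of locally bounded variation. Put $I(x)=\int_{(-\infty,x]}k(x-s)\,dg(s)$. Suppose that, for a bounded measurable $a$,*
$$\alpha\,dq+aq\,dx\le I\,dx\quad\text{on }(0,\infty),\tag{4.1}$$
*with equality on an open interval $J\subset(0,\infty)$. If $y\in J$, $g(y)\ge0$ and $q(y)>0$, then $q>0$ on $J\cap[y,\infty)$.*

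*Proof.* Let $P(t,x)=\int_{(-\infty,t]}k(x-s)\,dg(s)$ for $x\ge t$. By Lemma 3.2 it suffices to show $P(y,\cdot)\ge0$. If $\lambda=0$, then $P(y,\cdot)=rg(y)\ge0$.

Let $\lambda>0$. For $\varepsilon>0$ put $P_\varepsilon(t,x)=P(t,x)+\varepsilon k(x)$ and $I_\varepsilon(t)=P_\varepsilon(t,t)\ge I(t)+\varepsilon r$. Call $t\ge0$ *good* if $x\mapsto P_\varepsilon(t,x)/k(x-t)$ is non-negative and increasing on $[t,\infty)$. By log-convexity,
$$x\mapsto k(x-s)/k(x-s')\ \text{ is increasing on }[s',\infty)\text{ whenever }s\le s'.\tag{4.2}$$
Hence $0$ is good. Let $t$ be good and $t'>t$. Then $t'$ is good in each of the following cases.

(a) *$q\ge0$ on $(t,t')$.* Divide $P_\varepsilon(t',x)=P_\varepsilon(t,x)+\int_t^{t'}k(x-s)q(s)\,ds$ by $k(x-t')$ and use (4.2).

(b) *$q\le0$ on $(t,t')$ and $I_\varepsilon(t')\ge0$.* Divide by $k(x-t)$ instead. By (4.2) the result is increasing on $[t',\infty)$, and it is non-negative at $t'$. Now multiply by $k(x-t)/k(x-t')$.

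The function $I$ is continuous with $I(0)\ge0$. So only finitely many components of $\{I<0\}\cap[0,y]$ contain a point with $I_\varepsilon\le0$. On such a component, (4.1) shows that $q\exp(\int a/\alpha)$ is decreasing. Thus $q$ is first non-negative and then non-positive. If the component contains $y$, then $q>0$ on it. If not, then $I=0$ at its right end. Either way, (a) and (b) carry goodness across the component.

The rest of $[0,y]$ consists of finitely many closed intervals on which $I_\varepsilon>0$. On each of them, approximate $q$ in $L^1$ by step functions. This keeps $I_\varepsilon>0$, and (a) and (b) do not use (4.1). So goodness is carried across for the approximations, and it is preserved in the limit.

Hence $y$ is good. Let $\varepsilon\downarrow0$. $\square$

The second lemma turns the boundary condition into a bound on the extension beyond the maximum.

**Lemma 4.2.** *For $x\ge m$ we have $v(x,m)\le\psi(x)$. In particular, $v(\cdot,m)$ is bounded above.*

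*Proof.* Let $f(x)=v(x,x\vee m)$, so that $f=\psi$ on $[m,\infty)$. Its derivative is locally Lipschitz on $[0,\infty)$. Fix $x>m$ at which $\psi''$ exists.

By Lemma 3.1, $f-v(\cdot,x)\ge0$ on $(-\infty,x]$. This difference vanishes at $x$, together with its derivative. Hence $f''(x)\ge v_{xx}(x-,x)$. By (3.2) we also have $(k*f')(x)\le(k*w(\cdot,x))(x)$. Now (3.3) gives
$$\alpha f''+H(f')-k*f'\ge\varphi(0+)\ge\varphi(0)\quad\text{a.e. on }(m,\infty).$$
The function $q=f'-w(\cdot,m)$ vanishes on $[0,m]$. Lemma 3.2 with $y=m$ gives $q\ge0$. $\square$

### 4.2 General Penalties

Let $W$ be the $r$-scale function of $L$. It solves
$$\alpha W''+pW'=k*W',\qquad W(0)=0,\quad W'(0)=1/\alpha.$$
We have $W'>0$, and $W'/W$ is decreasing [12, Chapter 8]. Define the average penalty
$$\bar\varphi(m)=\frac1{W(m)}\int_0^m\varphi(z)W'(z)\,dz\le\varphi(m).\tag{4.3}$$
The *dividend set* at maximum $m>0$ is $\mathcal D(m)=\{x\in[0,m]:w(x,m)\le\beta\}$.

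**Theorem 4.3.** *Assume (A). There is $m^*\in[0,\infty)$ such that $\mathcal D(m)=\emptyset$ for $m<m^*$, and $m\in\mathcal D(m)$ for $m\ge m^*$.*

*Proof. Step 1.* Suppose that $\psi'(m)>0$ and that $w(x_0,m)<\psi'(m)$ for some $x_0\in[0,m)$. We show that $\psi'(m+\delta)>\psi'(m)$ for all small $\delta>0$.

Put $g(x)=v(x+\delta,m+\delta)-v(x,m)$. The penalty terms in (3.3) cancel, so (4.1) holds with equality on $(0,\infty)$. If $\lambda>0$, then $g$ is increasing on $(-\infty,0]$ by Lemma 3.1. For small $\delta$,
$$g(x_0)\le v(x_0+\delta,m)-v(x_0,m)<\psi(m+\delta)-\psi(m)=g(m),$$
and $g(m)>0$. So $g$ and $g'$ are both positive at some point of $(x_0,m)$. Lemma 4.1 gives $\psi'(m+\delta)-\psi'(m)=g'(m)>0$.

*Step 2.* We show that $\psi'\vee\beta$ is decreasing. If not, there are $m_1<m_2$ with $\psi'(m_2)>\psi'(m_1)\vee\beta$. As $\psi$ is bounded above, there is $m_3>m_2$ with $\psi'(m_3)<\psi'(m_2)$. Let $\hat m\in(m_1,m_3)$ be the smallest maximiser of $\psi'$ on $[m_1,m_3]$.

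By Step 1, $w(\cdot,\hat m)\ge\psi'(\hat m)>\beta$ on $[0,\hat m]$. By continuity, $\mathcal D(m)=\emptyset$ for $m$ near $\hat m$. For these $m$, equation (3.3) is linear on $[0,m]$. With $C(m)=\alpha w(0,m)$ we get
$$v(x,m)=C(m)W(x)+\int_0^xW(x-s)\varphi(m-s)\,ds.$$
The condition $\psi'(m)=w(m,m)$ and (4.3) yield, a.e.,
$$\psi'=CW'+\bar\varphi W,\qquad C'=-(\varphi-\bar\varphi),\qquad\bar\varphi'=(\varphi-\bar\varphi)W'/W.$$

Put $\Gamma(x,m)=C(m)W'(x)+\bar\varphi(m)W(x)$. Then
$$\Gamma_m(x,m)=\big(\varphi(m)-\bar\varphi(m)\big)W(x)\Big(\frac{W'(m)}{W(m)}-\frac{W'(x)}{W(x)}\Big).$$
This is non-negative for $m\le x$ and non-positive for $m\ge x$. So for $x$ near $\hat m$,
$$\Gamma(x,\hat m)\le\Gamma(x,x)=\psi'(x)\le\psi'(\hat m)=\Gamma(\hat m,\hat m),\tag{4.4}$$
and the second inequality is strict for $x<\hat m$.

The function $g=\Gamma(\cdot,\hat m)\mathbb 1_{[0,\infty)}$ solves $\alpha g'+pg-k*g=\bar\varphi(\hat m)$. Differentiating gives (4.1) with equality on $(0,\infty)$. If $\lambda>0$, then $g(0)=w(0,\hat m)\ge0$. By (4.4), $g$ and $g'$ are both positive at some point left of $\hat m$. By Lemma 4.1, $g$ is strictly increasing from there on. This contradicts (4.4) for $x>\hat m$.

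*Step 3.* Let $m^*=\inf\{m>0:\psi'(m)\le\beta\}$. It is finite because $\psi$ is bounded above. For $m\ge m^*$, Step 2 gives $w(m,m)\le\beta$. For $m<m^*$, Steps 1 and 2 give $w(\cdot,m)\ge\psi'(m)>\beta$ on $[0,m]$. $\square$

Whatever the shape of the penalty, there is thus a single accumulation phase. No drawdown triggers a dividend before the maximum has reached $m^*$.

### 4.3 The Time in Critical Drawdown

We can now solve the problem of [10] stopped at ruin, with a fine $K\in\mathbb R$. For $\lambda=0$, condition (A) holds for all parameters.

**Theorem 4.4.** *Let $\varphi(z)=\mathbb 1_{\{z>d\}}-rK$ with $d>0$, and assume (A). There is $m^\dagger\in[m^*\vee d,\infty)$ such that*
$$\mathcal D(m)=\begin{cases}\emptyset,&m<m^*,\\ [x_3(m),m],&m^*\le m<m^\dagger,\\ [x_1(m),x_2(m)]\cup[x_3(m),m],&m\ge m^\dagger,\end{cases}$$
*where $x_1(m)\le x_2(m)\le m-d\le x_3(m)$. The curve $x_1$ is decreasing, and $x_2$ and $x_3$ are increasing. Both $x_1(m)$ and $m-x_2(m)$ are bounded. If $u_0>\mathbb E[L(1)]$, then ruin is certain under $U^*$.*

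*Proof. Fixed maximum.* Let $g=w(\cdot,m)\mathbb 1_{[0,\infty)}$. If $\lambda>0$, then $g(0)\ge0$. Differentiating (3.3) gives (4.1), with equality on $J_1=(0,m-d)$ and on $J_2=((m-d)^+,\infty)$. By Lemma 4.1, once $w^+$ has strictly increased within one of these intervals, $w$ keeps increasing to the end of it.

It follows that $\mathcal D_1(m)=\mathcal D(m)\cap[0,m-d]$ is empty or an interval $[x_1(m),x_2(m)]$. On $J_2$ such an increase would make $v(\cdot,m)$ unbounded, contradicting Lemma 4.2. So $w^+$ is decreasing on $J_2$. For $m\ge m^*$, Theorem 4.3 now gives
$$\mathcal D(m)\cap[(m-d)^+,m]=[x_3(m),m].$$

*Monotonicity.* Let $m<m'$, $g=v(\cdot,m)-v(\cdot,m')$ and $q=g'$. Then $g\ge0$ on $[0,m]$, so $q(0)\ge0$. Moreover
$$\alpha q'+aq-k*q=\varphi(m-x)-\varphi(m'-x)\le0,$$
with equality outside $[m-d,m'-d]$. Lemma 3.2 gives $q\ge0$ on $[0,m-d]$. Hence $\mathcal D_1(m)\subset\mathcal D_1(m')$, which is the monotonicity of $x_1$ and $x_2$.

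Suppose that $q(y)>0$ for some $y\in((m'-d)^+,m)$. Then $g(m')>0$ by Lemma 4.1, whereas $g(m')\le0$ by Lemma 4.2. Thus $w(\cdot,m)\le w(\cdot,m')$ on $[(m'-d)^+,m)$. Now let $m\ge m^*$. If $x_3(m')<x_3(m)$, then $x_3(m')$ lies in this interval, and hence in $\mathcal D(m)\cap[(m-d)^+,m]$. This contradicts the definition of $x_3(m)$.

*Bounds.* Let $\ell_0=2\sup_{x\le m}|v(x,m)|/\beta<\infty$. A subinterval of $[0,m]$ on which $w>\beta$ has length at most $\ell_0$. So $\mathcal D_1(m)\ne\emptyset$ for $m>d+\ell_0$. Whenever it is non-empty,
$$x_1(m)\le\ell_0,\qquad x_2(m)\ge m-d-\ell_0.$$
The set $\{m\ge d:\mathcal D_1(m)\neq\emptyset\}$ is closed by continuity. By monotonicity it is a half-line $[m^\dagger,\infty)$.

*Ruin.* Start from any state. With a fixed positive probability, $L(1)<-(d+\ell_0+1)$, and $L(1+t)-L(1)-u_0t$ stays below $1$ and tends to $-\infty$. On this event, from time $1$ on, the drawdown exceeds $d+\ell_0$ and $U^*=u_0$ until the surplus has fallen to $\ell_0$ or below. From there, ruin occurs within one time unit with probability at least $\mathbb P[L(1)<-\ell_0]>0$.

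So the conditional probability of ruin is always bounded away from zero. By Lévy's zero-one law, ruin is certain. $\square$

A company with $m\ge m^\dagger$ withholds dividends in at most two zones. One lies next to ruin, and the other around the critical drawdown. Between them it has given up on recovery and pays at the maximal rate. This zone can only grow when a new maximum is reached.

## 5 Examples

Let $L(t)=\mu t+\sigma B(t)$ with $\mu>0$, and let $\theta_{1,2}=(\sqrt{\mu^2+2r\sigma^2}\pm\mu)/\sigma^2$. Then $W(x)=(e^{\theta_2x}-e^{-\theta_1x})/(\alpha(\theta_1+\theta_2))$.

**Unrestricted dividends.** The resolvent of the reflected process [17] and the usual formula for a barrier strategy give, for $x\le b$,
$$\mathbb E_0[\xi_\kappa(\rho_b)]=\frac{W(b)^2}{W'(b)}\big(\kappa-\bar\varphi(b)\big)-\int_0^bW(z)\big(\kappa-\varphi(z)\big)dz,$$
$$F_\kappa^{\pi_b}(x)=\frac{\beta-\kappa W(b)}{W'(b)}W(x)+\kappa\int_0^xW(s)\,ds.$$
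Their derivatives in $b$ have the signs of $\kappa-\bar\varphi(b)$ and $\gamma(b)-\kappa$, respectively, where
$$\gamma(b)=\frac{-\beta W''(b)}{W'(b)^2-W(b)W''(b)}=\frac{\alpha\beta}{\theta_1+\theta_2}\big(\theta_1^2e^{-\theta_2b}-\theta_2^2e^{\theta_1b}\big).$$
The function $\gamma$ decreases strictly from $\gamma(0)=\beta\mu$ to $-\infty$, and $\bar\varphi$ is increasing.

If $\varphi(0+)\ge\beta\mu$, liquidation is optimal, as it is for the constant penalty $\beta\mu$. Otherwise, a small barrier $b$ with $\varphi(b)<\gamma(b)$ beats liquidation for small $x$, so $b^*>0$. By the proof of Theorem 2.4, $b^*$ maximises both expressions at $\kappa=\kappa^*$. Hence $b^*$ is the unique root of
$$\bar\varphi(b)=\gamma(b),$$
and $\kappa^*=\bar\varphi(b^*)$. For $\varphi=\mathbb 1_{\{z>d\}}$ we have $\bar\varphi(b)=(1-W(d)/W(b))^+$. With $\mu=3$, $\sigma=2$, $r=0.2$, $d=2$ and $\beta=0.15$, the penalty lowers the barrier from $b_0\approx3.93$ to $b^*\approx3.64$.

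**Bounded rate.** All three curves of Theorem 4.4 can be needed. Take $\mu=u_0=3$, $\sigma=2$, $r=0.2$, $d=5$, $\beta=0.5$ and $K=0$. Let $v_\infty(z)$ be the value function without ruin. Here $\beta$ lies below the critical value $\zeta\approx0.757$ of [10]. By [10, Section 4.3], there are $0<z_f<d<z_g$ with $-v_\infty'>\beta$ on $(z_f,z_g)$ and $-v_\infty'<\beta$ outside $[z_f,z_g]$.

As the capital grows, $\mathbb E[e^{-r\tau}]\to0$ uniformly over all strategies. Hence $v(m-z,m)\to v_\infty(z)$ as $m\to\infty$. The mean value theorem and the form of $\mathcal D(m)$ then give
$$m-x_2(m)\to z_g,\qquad m-x_3(m)\to z_f.$$
Paying at rate $u_0$ throughout shows that $v(x,m)\ge\frac{\beta u_0-1}{r}(1-e^{-\sqrt{2r}\,x/\sigma})$. So $w(0,m)\ge0.79>\beta$. For all large $m$ we therefore have
$$0<x_1(m)<x_2(m)<m-d<x_3(m)<m.$$

## 6 Conclusion

We studied dividends until ruin with a penalty on the drawdown. For unrestricted dividends and a surplus with the barrier property, a company without a high past maximum treats every increasing penalty like a constant one. It uses a barrier or liquidates, and it ends no later than without the drawdown charge.

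For a bounded rate we reduced the problem to one differential equation. Under (A), the penalty of [10] leads to at most three monotone free boundaries. The maximal payments in deep drawdowns observed in [10] persist when the process is stopped at ruin, and they lead to certain ruin if $u_0>\mathbb E[L(1)]$.

Three cases are not covered here: unrestricted dividends with a past maximum above $b^*$, bounded rates with $\sigma=0$, and the form of the bounded-rate strategy when (A) fails.
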